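# A Dichotomy in the Parameterized Complexity of Certain Query Answering for Self-Join-Free Conjunctive Queries with Simple Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conflict in a database is a maximal group of two or more tuples that share a primary-key value. A repair keeps one tuple of each conflict, along with all other tuples. For a self-join-free Boolean conjunctive query $q$, the problem $\mathsf{CERTAINTY}(q)$ asks whether all repairs satisfy $q$. Koutris and Wijsen determined when this problem is coNP-complete. With $N$ tuples and $k$ conflicts, exhaustive search solves it in time $N^{k+O(1)}$, and we ask when one can do better.

We identify a pattern in $q$, called a fork, that can be tested in polynomial time. If $q$ has a fork, then $\mathsf{CERTAINTY}(q)$ is coW[1]-complete for the parameter $k$, and the Exponential Time Hypothesis excludes time $f(k)N^{o(k)}$. If $q$ has no fork, then the problem is fixed-parameter tractable, provided that every key consists of one attribute or of all attributes, or that no key determines another. We also construct a query with composite keys that has no fork and is nevertheless coW[1]-complete. The classification of all queries with composite keys is left open.

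## 1 Introduction

A database that violates its primary keys describes several possible worlds. Its tuples fall into *blocks*, one for each relation and key value, and a *repair* selects one tuple from every block. We call a block with more than one tuple a *conflict*.

A large database may be almost clean, with only a few disputed key values. Each of these may still have many candidate tuples, so the number of repairs can be enormous. For a fixed Boolean query $q$, we therefore study the following problem.

> **Problem:** $\mathsf{CERTAINTY}(q)$
> **Input:** a database $\mathbf{db}$ with $N$ facts
> **Parameter:** the number $k$ of conflicts in $\mathbf{db}$
> **Question:** Is $q$ true in all repairs of $\mathbf{db}$?

Koutris and Wijsen [13] classified the unparameterized problem for all self-join-free conjunctive queries. It is coNP-complete if the attack graph of $q$ has a strong cycle, and in P otherwise. Their hardness proof uses arbitrarily many conflicts, so it does not tell whether the search through up to $N^k$ repairs can be avoided. Consider
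$$q_0=\{R(\underline x,y),\ S(\underline z,y)\},\qquad q_1=\{R(\underline x,y),\ S(\underline z,w),\ T(\underline u,y,w)\}.$$
Both queries have a strong cycle. We will see that the first problem is fixed-parameter tractable (FPT), while exhaustive search is essentially optimal for the second, assuming the Exponential Time Hypothesis (ETH).

The difference shows when the keys of two atoms are replaced by constants. We say that the atoms *converge* if they then attack a common third atom. They form a *fork* if, in addition, neither key determines the other. We prove the following for self-join-free conjunctive queries.

- With arbitrary keys, a fork makes $\mathsf{CERTAINTY}(q)$ coW[1]-complete. Under ETH it excludes time $f(k)N^{o(k)}$.
- With arbitrary keys, $\mathsf{CERTAINTY}(q)$ is FPT if no two atoms converge.
- If every key consists of one attribute or of all attributes, and there is no fork, then $\mathsf{CERTAINTY}(q)$ is solvable in time $2^{k^{O(1)}}N^{O(1)}$.
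- The last result is limited in two ways. It fails for composite keys unless FPT = W[1]. Under ETH, its first factor cannot in general be lowered to $2^{o(k^2)}$.

Thus, for simple keys, the coNP-complete class of [13] splits effectively into an FPT part and a coW[1]-complete part.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 introduces forks and states the main theorem. Section 5 proves the lower bound, and Section 6 gives the algorithms. Section 7 shows their limits. Two proofs are deferred to the appendix.

## 2 Related Work

Consistent query answering originates with Arenas, Bertossi, and Chomicki [2]. Fuxman and Miller [8] showed that $\mathsf{CERTAINTY}(q_0)$ is coNP-hard. The P versus coNP-complete dichotomy was proved by Koutris and Suciu [12] for keys consisting of one or all attributes, and in [13] for arbitrary keys. Its tractable side was later placed in logarithmic space [14] and shown to be solved by a single fixpoint algorithm [7].

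The parameterized results we know of use other parameters. Lopatenko and Bertossi [15] bound the number of updates applied to a consistent database, under cardinality repairs. Pfandler and Sallinger [18] bound the distance between a database and its repairs. Hankala et al. [9] note that bounding the block size leaves the problem coNP-hard, and they obtain FPT algorithms for treewidth parameters. In their solution-conflict hypergraph, one large block already forces large treewidth. Hannula [10] studies combined complexity, with a parameter of the query. None of these works classifies queries by their complexity in the number of conflicts.

We borrow several techniques. The tuple-valued valuations of Section 5 and the cleaning rules of Section 6.2 are modeled on the reductions, purification, and saturation of [13]. Color coding [1] was applied to disequalities in queries by Papadimitriou and Yannakakis [17]. The loop of candidates and counterexamples in Section 6.1 resembles the progressive algorithms of Fabiański et al. [6]. The grouping in Appendix B is in the style of Cygan et al. [4].

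## 3 Preliminaries

**Queries and databases.** A *query* is a finite set $q$ of atoms with distinct relation names, read as an existentially closed conjunction. Atoms may contain constants. Key positions are underlined. For an atom $F$, $\mathsf{vars}(F)$ is its set of variables and $\mathsf{key}(F)$ is the set of variables at key positions. The atom is *flat* if the two sets are equal, and *keyed* otherwise. A query is *simple* if every keyed atom has at most one key variable. This includes the class of [12].

A set of facts is *consistent* if no two of them have the same relation name and key value. The *core* of $\mathbf{db}$ is the set of facts outside all conflicts. A *match* in a set of facts is a valuation $\theta$ such that the set contains $\theta(q)$. The *footprint* of $\theta$ is the set of conflicts that intersect $\theta(q)$. There are at most $(k+1)^{|q|}$ footprints.

**Closures and attacks.** For $p\subseteq q$, let $\mathrm{cl}_p(X)$ be the closure of a set $X$ of variables under the dependencies $\mathsf{key}(A)\to\mathsf{vars}(A)$, $A\in p$. A set $X$ is *closed* if $\mathrm{cl}_q(X)=X$. As in [13], put
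$$F^{+}=\mathrm{cl}_{q\setminus\{F\}}(\mathsf{key}(F)),\qquad F^{\boxplus}=\mathrm{cl}_q(\mathsf{key}(F)).$$
An atom $F$ *attacks* $G\ne F$ if some sequence of atoms leads from $F$ to $G$ in which consecutive atoms share a variable outside $F^+$. The attack is *strong* if $\mathsf{key}(G)\not\subseteq F^\boxplus$, and a cycle of attacks is strong if one of its attacks is. We call $F$ and $G$ *incomparable* if $\mathsf{key}(G)\not\subseteq F^\boxplus$ and $\mathsf{key}(F)\not\subseteq G^\boxplus$.

The next lemma follows by induction on the computation of the closure.

**Lemma 1.** *If valuations $\theta,\theta'$ agree on $X$ and $\theta(p)\cup\theta'(p)$ is consistent, then they agree on $\mathrm{cl}_p(X)$.*

**Parameterized complexity.** A problem is FPT if it is solvable in time $f(k)N^{O(1)}$ for a computable $f$. Hidden constants may depend on $q$. We use the following results.

- $m$-Clique is W[1]-complete. For fixed $d$, deciding whether a $d$-CNF formula has a satisfying assignment with exactly $k$ true variables is in W[1] [5].
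- Under ETH, $m$-Clique has no $f(m)n^{o(m)}$ algorithm [3]. Also, 3SAT with $n$ variables has no $2^{o(n)}$ algorithm, even if the number of occurrences of each variable is bounded by a suitable constant [11].
- In time $2^{O(m)}n^{O(1)}$ one can list maps from an $n$-element set to $\{1,\dots,m\}$ such that every subset of size at most $m$ is mapped injectively by one of them [1, 16].

## 4 Converging Attacks

An atom *meets* a set of variables if it contains one of them. A set $D$ of variables is *connected* if any two of its members are linked by a sequence in $D$ whose consecutive members occur together in an atom.

For $F\in q$ and $X\supseteq\mathsf{key}(F)$, put $C_F(X)=\mathrm{cl}_{q\setminus\{F\}}(X)$. Let $D_F(X)$ be the largest connected set that avoids $C_F(X)$ and contains $\mathsf{vars}(F)\setminus C_F(X)$. If this difference is empty, let $D_F(X)=\emptyset$. These are the variables that $F$ attacks once $X$ has been replaced by constants.

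**Definition 1.** Let $F\neq G$ be atoms, and let $X=\mathsf{key}(F)\cup\mathsf{key}(G)$. The atoms *converge* if some atom meets both $D_F(X)$ and $D_G(X)$. A *fork* is a pair of incomparable atoms that converge.

The atom in this definition is neither $F$ nor $G$, because $\mathsf{vars}(G)\subseteq C_F(X)$ and $\mathsf{vars}(F)\subseteq C_G(X)$. Flat atoms converge with nothing.

**Example 1.** In $q_0$, both sets $D_R(X)$ and $D_S(X)$ are empty. In $q_1$, they are $\{y,u\}$ and $\{w,u\}$, so $R$ and $S$ form a fork. In
$$\{R(\underline x,v,s),\ S(\underline z,s),\ T(\underline y,x,u),\ E(\underline{u,v})\},$$
only $R$ and $T$ converge. Since $x\in T^\boxplus$, there is no fork, although $R$ and $S$ form a strong cycle.

**Theorem 1 (Main Theorem).** *Let $q$ be a self-join-free Boolean conjunctive query.*

1. *If $q$ has a fork, then $\mathsf{CERTAINTY}(q)$ is coW[1]-complete, and under ETH it has no $f(k)N^{o(k)}$ algorithm.*
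2. *If no two atoms of $q$ converge, then $\mathsf{CERTAINTY}(q)$ is FPT.*
3. *If $q$ is simple and has no fork, then $\mathsf{CERTAINTY}(q)$ is solvable in time $2^{k^{O(1)}}N^{O(1)}$.*

**Corollary 1 (Dichotomy).** *Assume that $q$ is simple, or that its keyed atoms are pairwise incomparable. Then $\mathsf{CERTAINTY}(q)$ is coW[1]-complete if $q$ has a fork, and FPT otherwise.*

Forks can be found in time polynomial in the size of $q$. They occur only in the coNP-complete class of [13]. Indeed, for a fork we have $F^\boxplus\subseteq C_G(X)$, so both $D_F(X)$ and $D_G(X)$ avoid $F^+$. Hence $F$ attacks $G$, and by symmetry $G$ attacks $F$. Both attacks are strong.

**Lemma 2.** *Let $\mathsf{key}(F)\subseteq X$, $C=C_F(X)$, and $D=D_F(X)$.*

1. *If $A=F$ or $A$ meets $D$, then $\mathsf{vars}(A)\subseteq C\cup D$.*
2. *If $A\ne F$ meets $D$, then $\mathsf{key}(A)\cap D\neq\emptyset$.*
3. *$\mathrm{cl}_q(X)\subseteq C\cup D$.*
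4. *If $X\subseteq X'$, then $D_F(X')\subseteq D$.*

**Proof.** Item 1 holds by the definition of $D$. If $A\neq F$ meets $D$, then $\mathsf{key}(A)\not\subseteq C$, so item 2 follows from item 1. Item 1 also shows that $C\cup D$ is closed, which gives item 3. Item 4 holds because $C\subseteq C_F(X')$. ∎

## 5 Intractability Result

We prove the first item of Theorem 1, starting with membership in coW[1].

If the core satisfies $q$, then so does every repair. Otherwise, introduce a Boolean variable for each fact in a conflict. Add a negative clause for each pair of facts in the same conflict. For each match, add a negative clause consisting of its facts outside the core. The clauses have bounded width, and the satisfying assignments with $k$ true variables are the repairs that falsify $q$.

For hardness we use the following problem.

> **Select:** Given pairwise disjoint nonempty sets $U_1,\dots,U_m,W_1,\dots,W_m$ and a set of *bad* pairs $(u,w)$, choose $u_i\in U_i$ and $w_j\in W_j$ for all $i,j$ so that no pair $(u_i,w_j)$ is bad.

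The problem $m$-Clique reduces to Select. Let all $2m$ sets be copies of the vertex set. A pair in $U_i\times W_i$ is bad if its vertices differ. For $i\neq j$, a pair in $U_i\times W_j$ is bad if its vertices are equal or nonadjacent.

Let $F,G$ be a fork, let $X=\mathsf{key}(F)\cup\mathsf{key}(G)$, and let $E$ meet both $D_F(X)$ and $D_G(X)$. Put
$$Z_1=\mathsf{vars}(q)\setminus G^\boxplus,\quad Z_2=D_F(X),\quad Z_3=\mathsf{vars}(q)\setminus F^\boxplus,\quad Z_4=D_G(X).$$
For a quadruple $t=(i,u,j,w)$ with $u\in U_i$ and $w\in W_j$, define a valuation $\theta_t$. The value $\theta_t(y)$ is the quadruple obtained from $t$ by replacing its $s$th entry with $\bot$ whenever $y\notin Z_s$.

The database contains $\theta_t(F)$ and $\theta_t(G)$ for all $t$. It also contains $\theta_t(q)$ for all $t$ such that $(u,w)$ is bad.

**The conflicts.** Let $A\notin\{F,G\}$. If $A$ meets $Z_s$, then $\mathsf{key}(A)$ intersects $Z_s$. For $s=1,3$ this holds because the complement of $Z_s$ is closed, and for $s=2,4$ it is Lemma 2(2). So the key of $\theta_t(A)$ determines this fact, and all $A$-facts belong to the core.

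The atom $F$ meets only $Z_1$ and $Z_2$. Its key intersects $Z_1$, by incomparability, and avoids $Z_2$. Hence there is one $F$-block for each $i$, with one fact for each $u\in U_i$. Likewise, there is one $G$-block for each $j$, with one fact for each $w\in W_j$. Repairs thus correspond to the choices in Select, and $k\le2m$.

**The matches.** A repair that chooses a bad pair contains the corresponding set $\theta_t(q)$.

Conversely, let $\eta$ be a match in a repair, using the $F$-fact for $u$ and the $G$-fact for $w$. Within any atom, $\eta$ gives the same second entry to all variables of $Z_2$. Since $Z_2$ is connected, this entry is $u$ throughout $Z_2$. Similarly, the fourth entry is $w$ throughout $Z_4$. The fact $\eta(E)$ stems from a quadruple with a bad pair, and $E$ meets both sets. So $(u,w)$ is bad.

Some repair therefore falsifies $q$ if and only if the instance of Select is solvable. The reduction takes polynomial time and $k\le 2m$, so both lower bounds follow. ∎

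## 6 Fixed-Parameter Tractability

**Road map.** Section 6.1 proves the second item of Theorem 1. The rest of the section proves the third. After some simplifications in Section 6.2, we study the reasons why a repair falsifies $q$ in Section 6.3. In Section 6.4 we arrange these reasons along a forest, which allows dynamic programming.

Both algorithms try a number of guesses bounded in terms of $k$, times a polynomial in $N$. They report a falsifying repair only after checking it. It therefore suffices to show that some sequence of guesses succeeds whenever a falsifying repair exists. We assume throughout that $k\ge1$ and that the core falsifies $q$, since the other cases are immediate.

### 6.1 Queries Without Converging Atoms

Assume that no two atoms converge. Let $\theta$ be a match with footprint $\sigma$. Let $I$ be the set of atoms that $\theta$ maps into conflicts, and let $X=\bigcup_{F\in I}\mathsf{key}(F)$. All matches with footprint $\sigma$ agree on $X$.

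For $F\in I$, write $C_F$ and $D_F$ for $C_F(X)$ and $D_F(X)$. Let $q_F$ consist of $F$ and all atoms that meet $D_F$. The sets $q_F$ are pairwise disjoint. Indeed, an atom $G\in I\setminus\{F\}$ has its variables in $C_F$, and an atom meeting both $D_F$ and $D_G$ would make $F$ and $G$ converge, by Lemma 2(4).

Put $B=\bigcup_{F\in I}(\mathsf{vars}(q_F)\setminus D_F)$. By Lemma 2(1), $B\subseteq\mathrm{cl}_q(X)$. By disjointness, $B$ avoids every $D_F$. Lemma 2(3) now gives
$$B\subseteq C_F\quad\text{for every }F\in I.\tag{1}$$

Let $\beta\in\sigma$ be the conflict of $F$. Define $\mathsf{box}_\beta(\theta)$ as the set of facts $\eta(F)\in\beta$, where $\eta$ ranges over the valuations of $q_F$ that agree with $\theta$ outside $D_F$ and map $q_F\setminus\{F\}$ into the core. This set contains $\theta(F)$ and is computable in polynomial time. It depends only on $\sigma$ and on the restriction of $\theta$ to $B$.

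**Lemma 3.**

1. *A repair that selects a fact of $\mathsf{box}_\beta(\theta)$ for every $\beta\in\sigma$ satisfies $q$.*
2. *If two repairs differ in at most one conflict, and contain matches $\theta,\theta'$ with the same footprint, then $\theta$ and $\theta'$ have the same boxes.*

**Proof.** For item 1, change $\theta$ on each $D_F$ to the valuation $\eta$ that yields the selected fact. The sets $q_F$ are disjoint, so the changes do not interfere, and the result is a match.

For item 2, there is an $F\in I$ such that $\theta(q\setminus\{F\})\cup\theta'(q\setminus\{F\})$ is consistent. By Lemma 1, the two matches agree on $C_F$. By (1), they agree on $B$. ∎

**Proof of Theorem 1(2).** Let $\beta_1,\dots,\beta_k$ be the conflicts. By Ramsey's theorem, we can compute $T=T(k)$ such that every coloring of the $k$-subsets of $\{1,\dots,T\}$ with $(k+1)^{|q|}$ colors has a homogeneous set of size $2k$.

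Start with $S_i=\beta_i$ for all $i$. In round $t=1,\dots,T$, pick any fact $a_i^t\in S_i$ for each $i$, giving up if some $S_i$ is empty. Then, for every sequence $t_1<\dots<t_k=t$, examine the repair that selects $a_1^{t_1},\dots,a_k^{t_k}$. If it falsifies $q$, stop. Otherwise take a match $\theta$ in it, guess a conflict $\beta_i$ in its footprint, and remove $\mathsf{box}_{\beta_i}(\theta)$ from $S_i$. The number of guess sequences is bounded by a computable function of $k$.

Suppose that a repair $\mathbf r$ falsifies $q$. By Lemma 3(1), we can always guess so that no fact of $\mathbf r$ is removed. Then no $S_i$ becomes empty. Assume that this run completes $T$ rounds without stopping. Color each increasing sequence by the footprint of its match, and let $t_1<\dots<t_{2k}$ be homogeneous.

Pass from $(t_1,\dots,t_k)$ to $(t_{k+1},\dots,t_{2k})$ by changing one entry at a time, from right to left. All intermediate sequences are increasing. By Lemma 3(2), the first and last matches have the same boxes. For some $i$, the box in $\beta_i$ was removed from $S_i$ in round $t_k$. That box contains $a_i^{t_{k+i}}$, which was picked from $S_i$ in a later round. This is a contradiction. ∎

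### 6.2 Simplifications

From here on, $q$ is simple and has no fork.

**Keys without variables.** Suppose that a keyed atom $F$ has no key variable. Only one block can then supply an $F$-fact to a match. All repairs satisfy $q$ if and only if this block exists and each of its facts has the form $\mu(F)$, where all repairs satisfy $\mu(q\setminus\{F\})$.

The queries $\mu(q\setminus\{F\})$ are simple. They have no fork, because the substituted variables already belonged to $A^\boxplus$ and $C_A(X)$ for every $A\ne F$. We repeat this step at most $|q|$ times, at polynomial cost and without increasing $k$.

We may thus assume that every keyed atom has exactly one key variable. In particular, $\mathrm{cl}_p(X\cup Y)=\mathrm{cl}_p(X)\cup\mathrm{cl}_p(Y)$ for every $p\subseteq q$.

**Cleaning.** We use two rules.

*Rule 1.* Delete every block containing a fact that belongs to no match.

When Rule 1 does not apply, all conflicts belong to keyed atoms. Write $F_\beta$ for the atom of a conflict $\beta$. The *trace* of a fact $f\in\beta$ is the partial valuation obtained as follows. First map $F_\beta$ to $f$. Then, as long as the key variable of some keyed atom $A$ has a value and the $A$-block with that key is a singleton, map $A$ to the fact in that block. If the block is a conflict instead, we say that $f$ *hits* it.

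Every match that uses $f$ extends the trace of $f$ and intersects every conflict that $f$ hits. Since such a match exists, the trace is well defined.

*Rule 2.* If Rule 1 does not apply, delete a conflict $\beta$ in which two facts have traces that assign different values to a variable of $F_\beta^+$.

**Lemma 4.** *Both rules preserve the answer to $\mathsf{CERTAINTY}(q)$.*

**Proof.** A falsifying repair remains falsifying when a block is deleted. Conversely, let $\mathbf r$ be a falsifying repair of the smaller database. For Rule 1, add the fact that belongs to no match. For Rule 2, let $f,f'$ be the two facts. Matches in $\mathbf r\cup\{f\}$ and in $\mathbf r\cup\{f'\}$ would use $f$ and $f'$, respectively, and would agree on $F_\beta^+$ by Lemma 1. They would also extend the two traces, which is impossible. So one of these repairs falsifies $q$. ∎

We apply the rules exhaustively. This takes polynomial time and does not increase $k$. Afterwards, for $y\in F_\beta^+$, all traces of facts of $\beta$ that are defined at $y$ give it the same value. We call this the *fixed value* of $y$ in $\beta$.

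### 6.3 Shapes and Pieces

Fix a repair $\mathbf r$ that falsifies $q$. For a conflict $\beta$, let $f_\beta$ be the fact selected by $\mathbf r$, let $\tau_\beta$ be its trace, and let $V_\beta$ be the domain of $\tau_\beta$.

**Definition 2.** A *shape* is a set $\sigma$ of conflicts such that

- for every $\beta\in\sigma$, all conflicts hit by $f_\beta$ belong to $\sigma$; and
- the traces $\tau_\beta$, $\beta\in\sigma$, agree wherever their domains overlap.

Write $\tau_\sigma$ for the union of these traces and $V_\sigma$ for its domain. The set of *fixed variables* of $\sigma$ is $K_\sigma=\bigcup_{\beta\in\sigma}(V_\beta\cap F_\beta^+)$.

If $\beta$ belongs to a shape, then there is a smallest shape $\langle\beta\rangle$ containing $\beta$. Shapes of this form are called *cells*. Every shape is the union of the cells it contains.

**Lemma 5.** *Let $\sigma$ be a shape.*

1. *The set $V_\sigma$ is closed. The valuation $\tau_\sigma$ maps every keyed atom with key in $V_\sigma$ into $\mathbf r$, and the conflicts it uses are exactly those of $\sigma$.*
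2. *If $\omega\subseteq\sigma$ is a shape and $\gamma\in\sigma$, then $\gamma\in\omega$ if and only if $\mathsf{key}(F_\gamma)\subseteq V_\omega$.*
3. *For $\beta\in\sigma$, we have $V_{\langle\beta\rangle}=F_\beta^\boxplus$.*

**Proof.** Let $A$ be a keyed atom with key in $V_\beta$, where $\beta\in\sigma$. If the corresponding $A$-block is a singleton, then $\tau_\beta$ maps $A$ to its fact. Otherwise the block is a conflict $\gamma$ hit by $f_\beta$. Then $\gamma\in\sigma$ and $\tau_\sigma(A)=f_\gamma$. Conversely, $\tau_\sigma(F_\gamma)=f_\gamma$ for every $\gamma\in\sigma$. This proves item 1.

Item 2 follows by applying item 1 to $\omega$. For item 3, the set $V_{\langle\beta\rangle}$ is closed and contains $\mathsf{key}(F_\beta)$, and traces and hits never leave $F_\beta^\boxplus$. ∎

In particular, a shape has at most one conflict per atom, so there are at most $(k+1)^{|q|}$ shapes.

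**Definition 3.** Let $V$ be a closed set. Discard from $q$ the keyed atoms whose key is in $V$. Join two remaining atoms if they share a variable outside $V$. The resulting connected components are the *pieces* of $V$. The *boundary* of a piece $P$ is $\partial P=\mathsf{vars}(P)\cap V$.

A piece $P$ of $V_\sigma$ *fails* for the shape $\sigma$ if the restriction of $\tau_\sigma$ to $\partial P$ has no extension that maps $P$ into the core.

Every variable outside $V$ occurs in exactly one piece of $V$. If $V\subseteq V'$ are closed, then every piece of $V'$ is contained in a piece of $V$. Every shape, including the empty one, has a failing piece. Otherwise the extensions would combine with $\tau_\sigma$ into a match in $\mathbf r$.

A cell can belong to many shapes, and these can fail in different places. The next lemma makes each cell responsible for only one of its pieces. It is proved in Appendix A.

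**Lemma 6.** *One can choose a piece $Q_c$ of $V_c$ for every cell $c$ so that the following holds. Every shape $\sigma$ has a failing piece $P$ and contains a shape $\omega$ such that $\partial P\subseteq V_\omega$, and $P\subseteq Q_c$ for every cell $c\subseteq\omega$.*

The absence of forks is used through the following lemma.

**Lemma 7.** *Let $\omega$ be a shape, let $V\supseteq V_\omega$ be closed, and let $P$ be a piece of $V$. If $Y=(\partial P\cap V_\omega)\setminus K_\omega$ is nonempty, then $Y\subseteq V_c$ for a single cell $c\subseteq\omega$.*

**Proof.** Take a minimal shape $\omega'\subseteq\omega$ with $Y\subseteq V_{\omega'}$. If it has only one maximal cell, we are done. Suppose that it has two, $c$ and $d$.

Removing the conflicts $\beta$ with $\langle\beta\rangle=c$ from $\omega'$ leaves a smaller shape that contains $d$. By minimality, there are therefore a conflict $\beta$ with $\langle\beta\rangle=c$ and a variable $y\in(Y\cap V_\beta)\setminus V_d$. Symmetrically, there are $\gamma$ with $\langle\gamma\rangle=d$ and $y'\in(Y\cap V_\gamma)\setminus V_c$. The atoms $F=F_\beta$ and $G=F_\gamma$ are incomparable, by Lemma 5.

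Let $X=\mathsf{key}(F)\cup\mathsf{key}(G)$. Since closure distributes over unions, $C_F(X)\subseteq F^+\cup V_d$. We have $y\notin F^+$, because $y\in V_\beta\setminus K_\omega$. So $y\notin C_F(X)$. As $y\in F^\boxplus$, Lemma 2(3) gives $y\in D_F(X)$.

The variable $y$ occurs in $P$, and the atoms of $P$ are connected through variables outside $V\supseteq C_F(X)$. Hence every atom of $P$ meets $D_F(X)$. By symmetry, every atom of $P$ meets $D_G(X)$. So $F,G$ is a fork, a contradiction. ∎

### 6.4 The Proof of Theorem 1(3)

We derive from $\mathbf r$ a system of constraints. We then show that all its solutions falsify $q$, and that the system can be guessed and solved.

**Signatures.** The traces $\tau_\beta$ take at most $m=k\,|\mathsf{vars}(q)|$ values in total. Let $h$ map the constants of $\mathbf{db}$ to $\{1,\dots,m\}$, injectively on these values. The *signature* of a fact in a conflict consists of the domain of its trace, the conflicts it hits, and the composition of its trace with $h$.

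**The forest.** Fix the pieces $Q_c$ of Lemma 6. Call a cell $c$ *active* if $Q_c\subseteq Q_d$ for every cell $d\subseteq c$.

If $d\subseteq c$, then $Q_c$ lies within one piece of $V_d$. So $Q_c\subseteq Q_d$ holds as soon as these two sets share an atom. It follows that every cell contained in an active cell is active. It also follows that the cells contained in a shape $\omega$ from Lemma 6 are active.

Let $c$ be active. Its *top conflicts* are those $\beta$ with $\langle\beta\rangle=c$. Its other conflicts form a shape $c^-$. Split $\partial Q_c$ into three parts:
$$O_c=\partial Q_c\setminus V_{c^-},\qquad \partial Q_c\cap K_{c^-},\qquad Y_c=(\partial Q_c\cap V_{c^-})\setminus K_{c^-}.$$
If $Y_c\ne\emptyset$, then Lemma 7 gives a cell $d\subsetneq c$ with $Y_c\subseteq V_d$. Make $d$ the *parent* of $c$. Since $Q_c\subseteq Q_d$, we have $Y_c\subseteq\partial Q_d$. The parent relation is a forest on the active cells.

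**The tests.** For each shape $\sigma$, take $P_\sigma$ and $\omega_\sigma$ from Lemma 6, and put $Y_\sigma=\partial P_\sigma\setminus K_{\omega_\sigma}$. If $Y_\sigma\ne\emptyset$, then Lemma 7 gives an active cell $c\subseteq\omega_\sigma$ with $Y_\sigma\subseteq V_c$. *Assign* $\sigma$ to one such cell $c$. Since $P_\sigma\subseteq Q_c$, we have $Y_\sigma\subseteq\partial Q_c$.

**The system.** Its unknowns are a fact $f'_\beta\in\beta$ for every conflict $\beta$, and a valuation $t_c$ of $\partial Q_c$ for every active cell $c$. The constraints are as follows.

- **(a)** The facts $f'_\beta$ and $f_\beta$ have the same signature.
- **(b)** For every top conflict $\beta$ of $c$, the valuation $t_c$ agrees with the trace of $f'_\beta$ on $O_c\cap V_\beta$.
- **(c)** On $\partial Q_c\cap K_{c^-}$, the valuation $t_c$ takes the fixed values given by the conflicts of $c^-$.
- **(d)** If $c$ has parent $d$, then $t_c$ and $t_d$ agree on $Y_c$.
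- **(e)** For every $\sigma$ assigned to $c$, consider the valuation of $\partial P_\sigma$ that equals $t_c$ on $Y_\sigma$ and takes the fixed values given by $\omega_\sigma$ elsewhere. It has no extension that maps $P_\sigma$ into the core.

The system has a solution: take $f'_\beta=f_\beta$, and let $t_c$ be the restriction of $\tau_c$.

**Lemma 8.** *For every solution, the repair that selects the facts $f'_\beta$ falsifies $q$.*

**Proof.** Suppose that this repair contains a match $\theta$, with footprint $\sigma$. For $\beta\in\sigma$, the match extends the trace of $f'_\beta$.

We first show that $\sigma$ is a shape. By (a), the conflicts hit by $f_\beta$ are those hit by $f'_\beta$, so they belong to $\sigma$. If $\beta,\gamma\in\sigma$ and $y\in V_\beta\cap V_\gamma$, then
$$h(\tau_\beta(y))=h(\theta(y))=h(\tau_\gamma(y)).$$
By the choice of $h$, we get $\tau_\beta(y)=\tau_\gamma(y)$. So $\sigma$ is a shape. By (a) and Rule 2, moreover, $\theta$ and $\tau_\sigma$ both take the fixed values on $K_\sigma$.

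Next, $\theta$ extends $t_c$ for every active cell $c\subseteq\sigma$, by induction on $c$. On $O_c$ this follows from (b), since the traces of the top conflicts cover $O_c$. On $\partial Q_c\cap K_{c^-}$ it follows from (c). On $Y_c$ it follows from (d) and the induction hypothesis.

The atoms that $\theta$ maps into conflicts have their keys in $V_\sigma$, so they belong to no piece of $V_\sigma$. Hence $\theta$ maps $P_\sigma$ into the core. If $Y_\sigma=\emptyset$, then $\theta$ agrees with $\tau_\sigma$ on $\partial P_\sigma$, although $P_\sigma$ fails. If $Y_\sigma\neq\emptyset$, then $\theta$ contradicts (e). ∎

**The algorithm.** Try every map $h$ from a perfect hash family as in Section 3. Guess the signatures of the facts $f_\beta$, for which there are $2^{O(k\log(k+1))}$ possibilities. For a correct guess, these determine the shapes and cells, because agreement of traces can be read from their colors.

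Then guess the pieces $Q_c$, the parents, and, for each shape $\sigma$, the objects $P_\sigma,\omega_\sigma$ and the assigned cell. There are boundedly many options for each cell and shape. Fixed values are read from the database. In total, we try $2^{k^{O(1)}}N^{O(1)}$ systems.

Each system is solved in polynomial time. A *state* of an active cell $c$ consists of $t_c$ and the facts of its at most $|q|$ top conflicts, so there are $N^{O(1)}$ states. Only (d) relates different cells, and it does so along the edges of a forest. We compute the feasible states from the leaves up and extract a solution from the roots down. All other conflicts are subject to (a) only.

If a falsifying repair exists, then the correct guess produces one, by Lemma 8. ∎

## 7 Limits of the Algorithms

With composite keys, two atoms can be forced to copy the choice made in a third. Together they may then transmit a value that neither transmits alone.

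**Theorem 2.** *The query*
$$q_2=\{R(\underline{x_2},v),\ S_1(\underline{x_1,x_2},y),\ S_2(\underline{x_2,x_3},y),\ T(\underline{x_1,x_3},z),\ E(\underline{y,z}),\ E'(\underline{x_1,x_3,y,v})\}$$
*has no fork, but $\mathsf{CERTAINTY}(q_2)$ is coW[1]-complete.*

**Proof.** The atom $R$ is comparable with $S_1$ and with $S_2$. For every other pair of keyed atoms, the union of the keys is $X=\{x_1,x_2,x_3\}$. We have $D_{S_1}(X)=D_{S_2}(X)=\emptyset$, $D_R(X)=\{v\}$, and $D_T(X)=\{z\}$. No atom contains both $v$ and $z$, so there is no fork.

The membership proof of Section 5 applies to every query. For hardness, take an instance of Select whose elements differ from $0,\dots,m$ and from a constant $\star$. For all $1\le i,j\le m$, $u\in U_i$, $u'\in U_i\setminus\{u\}$, and $w\in W_j$, include these facts:

- $R(\underline i,u)$, $S_1(\underline{j,i},u)$, $S_2(\underline{i,0},u)$, and $T(\underline{j,0},w)$;
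- $S_2(\underline{i,u},u)$, $T(\underline{j,u},\star)$, and $E'(j,u,u,u')$;
- $S_1(\underline{u,i},u)$, $T(\underline{u,0},\star)$, and $E'(u,0,u,u')$;
- $E(u,\star)$, $E'(j,0,u,u)$, and, if $(u,w)$ is bad, $E(u,w)$.

Only the first line creates conflicts, so $k\le m^2+3m$. Classify the matches in a repair by the value of $(x_1,x_3)$.

A match with value $(j,u)$, where $u\in U_i$, exists exactly when the repair selects $S_1(\underline{j,i},u)$ but not $R(\underline i,u)$. A match with value $(u,0)$ exists exactly when it selects $S_2(\underline{i,0},u)$ but not $R(\underline i,u)$. So these two kinds of matches are absent if and only if, for every $i$, all blocks $R(\underline i,\cdot)$, $S_1(\underline{j,i},\cdot)$, and $S_2(\underline{i,0},\cdot)$ select the same element $u_i$.

In that case, let $w_j$ be the element selected in $T(\underline{j,0},\cdot)$. A match with value $(j,0)$ exists exactly when some pair $(u_i,w_j)$ is bad. There are no other matches, so a falsifying repair exists if and only if the instance of Select is solvable. ∎

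For simple queries, the dependence on $k$ cannot be made single-exponential under ETH. The proof is in Appendix B.

**Proposition 1.** *The query $q_3=\{R(\underline x,u),S(\underline z,v),E(\underline{x,z,u}),E'(\underline{x,z,v})\}$ is simple and has no converging atoms. Under ETH, $\mathsf{CERTAINTY}(q_3)$ has no $2^{o(k^2)}N^{O(1)}$ algorithm.*

## 8 Conclusion

For simple queries, and for queries whose keyed atoms are pairwise incomparable, forks mark the boundary between fixed-parameter tractability and coW[1]-completeness in the number of conflicts. Under ETH, a fork makes the exponent of exhaustive search optimal up to a constant factor.

We have not classified the non-simple queries that have converging atoms but no fork. Theorem 2 shows that some of them are hard, so a complete criterion must go beyond forks. It is also open whether time $2^{O(k^2)}N^{O(1)}$ suffices for every simple query without a fork.

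## A Proof of Lemma 6

We first show how to cut a shape along a cell. Let $c$ be a cell, let $\sigma\supseteq c$ be a shape, and let $\gamma\in\sigma\setminus c$. By Lemma 5(2), the key variable of $F_\gamma$ is outside $V_c$. So $F_\gamma$ belongs to a piece $Q$ of $V_c$, and we say that $\gamma$ *lies in* $Q$.

Every variable of $F_\gamma^\boxplus\setminus V_c$ is reached from the key of $F_\gamma$ by a chain of keyed atoms. No key on this chain is in $V_c$, because $V_c$ is closed. Hence all these variables occur in $Q$. It follows that
$$\sigma|Q=c\cup\{\gamma\in\sigma\setminus c:\gamma\text{ lies in }Q\}$$
is a shape, and that
$$V_{\sigma|Q}=V_c\cup(V_\sigma\cap\mathsf{vars}(Q)).\tag{2}$$

We now choose the pieces $Q_c$ one at a time, treating every cell before the cells it properly contains. At any stage, call $(P,\omega)$ a *certificate* for a shape $\sigma$ if

- $P$ is a failing piece for $\sigma$;
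- $\omega\subseteq\sigma$ is a shape with $\partial P\subseteq V_\omega$; and
- $P\subseteq Q_d$ for every cell $d\subseteq\omega$ treated so far.

We maintain that every shape has a certificate. Initially this holds with $\omega=\sigma$.

Let $c$ be the next cell. The set $V_c$ has at least one piece, since $c$ has a failing piece. We claim that there is a piece $Q$ of $V_c$ such that every shape containing $c$ has a certificate with $P\subseteq Q$.

Suppose not. For every piece $Q$ of $V_c$, pick a shape $\sigma_Q\supseteq c$ that has no such certificate, and put
$$\sigma=\bigcup_Q\,(\sigma_Q|Q).$$
By (2), the domains of different parts overlap only in $V_c$, where all parts agree with $\tau_c$. So $\sigma$ is a shape, and $\sigma|Q=\sigma_Q|Q$ for every $Q$.

Let $(P,\omega)$ be a certificate for $\sigma$, and let $Q$ be the piece of $V_c$ that contains $P$. By (2), the partial valuations $\tau_\sigma$ and $\tau_{\sigma_Q}$ have the same restriction to $\mathsf{vars}(Q)$. This restriction determines the pieces inside $Q$, their boundaries, and whether they fail. Thus $P$ is also a failing piece for $\sigma_Q$.

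Put $\omega'=(\omega\cup c)|Q$. This is a shape contained in $\sigma_Q$, and (2) gives $\partial P\subseteq V_{\omega'}$. Every cell contained in $\omega'$ is contained in $\omega$ or in $c$, and no cell contained in $c$ has been treated yet. So $(P,\omega')$ is a certificate for $\sigma_Q$ with $P\subseteq Q$. This contradicts the choice of $\sigma_Q$ and proves the claim.

Let $Q_c$ be the piece given by the claim. Shapes that contain $c$ still have certificates, by the claim. The certificates of all other shapes are unaffected. Once all cells have been treated, the lemma follows. ∎

## B Proof of Proposition 1

For $X=\{x,z\}$, we have $D_R(X)=\{u\}$ and $D_S(X)=\{v\}$. No atom contains both variables, so no two atoms converge.

Take a 3-CNF formula with $n$ variables, each occurring boundedly often. We may assume that clauses are nonempty and repeat no variable. Color the variables with $O(1)$ colors so that variables sharing a clause get different colors. Cut the color classes into $O(\sqrt n)$ *groups* of size at most $\lceil\sqrt n\rceil$.

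Call two clauses adjacent if they contain variables from a common group. Each clause is adjacent to $O(\sqrt n)$ others. Greedy coloring therefore divides the clauses into $O(\sqrt n)$ *classes* of pairwise nonadjacent clauses. The clauses of a class use disjoint sets of groups, so a class has $O(\sqrt n)$ clauses. For each group $i$ and class $j$, there is at most one occurrence of a variable of group $i$ in a clause of class $j$. If there is one, call this literal occurrence $\ell_{ij}$.

The database contains the following facts:

- $R(\underline i,u)$ for every truth assignment $u$ to group $i$;
- $S(\underline j,v)$ for every selection $v$ of one literal from each clause of class $j$;
- $E(i,j,u)$ whenever $u$ falsifies $\ell_{ij}$; and
- $E'(i,j,v)$ whenever $v$ selects $\ell_{ij}$.

A repair amounts to a truth assignment and a selected literal in each clause. It satisfies $q_3$ exactly when some selected literal is false. So a falsifying repair exists if and only if the formula is satisfiable.

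We have $k=O(\sqrt n)$, and the database can be built in time $2^{O(\sqrt n)}$. An algorithm with running time $2^{o(k^2)}N^{O(1)}$ would therefore decide satisfiability in time $2^{o(n)}$, contradicting ETH. ∎
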